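# Every Learner Can Be Stabilized: Optimal Model Change under Dataset Perturbation for Robust Counterfactual Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation is useful only if it stays valid when the model is retrained. Xu and Wu showed that validity is governed by the $L^2(\mu)$ distance between the old and new models, and bounded this distance for one pass of gradient descent on a convex loss. We determine how small it can be made for an arbitrary learner, such as SGD on a deep network. Every learner on $n$ examples can be replaced by one that uses about $(1+\varepsilon)n$ labeled and polynomially many unlabeled examples and has two properties. On every distribution, its excess squared risk is at most $1+\varepsilon$ times the original, plus $O_\varepsilon(n^{-2})$. When any $r\le n$ examples of any dataset are replaced, its output moves by $O_\varepsilon\big(\sqrt{(r/n)\ln(en/r)}\big)$, whatever the dimension and the model class. This rate is optimal, including the logarithm, and the theorem fails without unlabeled data. The general result is statistical and does not give an efficient algorithm. For Gibbs posteriors we give explicit constructions.

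**Keywords:** Explainable Artificial Intelligence · Counterfactual Explanation · Algorithmic Stability

## 1 Introduction

### 1.1 Background

A counterfactual explanation tells a rejected applicant which changes would lead to acceptance [1]. Acting on this advice takes time. Meanwhile, training records are corrected, deleted or replaced, and the model is retrained. Small changes in training can invalidate the counterfactuals of deep models [2], and deleting a handful of well-chosen records can invalidate most of the advice already given [3].

One would like a training procedure that is as accurate as the one in use, but whose output no small edit of the data can move very far. These goals appear to conflict, since a flexible model seems to need the freedom to react to individual examples. We show that, in the norm that controls counterfactual validity, the necessary reaction does not depend on the complexity of the model.

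### 1.2 Related Works

Hamman et al. [4] gave probabilistic validity guarantees when the new model is centered at the old one. Xu and Wu [5], whose work is our starting point, replaced centering by closeness in $L^2(\mu)$ and called this generally-occurring model change. They verified their condition for convex gradient descent under dataset perturbation, and asked about more widely used algorithms such as SGD.

This is a question of algorithmic stability. Hardt et al. [6] analyzed SGD, but their non-convex bounds need rapidly decaying step sizes. Soloff et al. [7] proved that bagging stabilizes any algorithm with bounded outputs in a Hilbert space, and Barber and Samworth [8] studied more general ensembles. These guarantees average over a random perturbation, so they do not cover targeted edits.

The standard generic route to worst-case stability is to train on small subsamples [9, 10], which multiplies the number of labels needed. For stability at every test point, a cost that grows with model complexity is unavoidable [11, 12]. Chakraborty et al. [13] derived trade-offs between worst-case stability and accuracy in several estimation problems, and Iverson et al. [14] studied the sensitivity of robust estimators. We know of no earlier result giving worst-case stability for every learner while nearly preserving both its risk and its number of labels.

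Our proofs borrow several tools: finite dictionaries built from unlabeled data [15], the entropy argument known as pinning [16, 17], exponential weights and their insensitivity to single examples [18, 19], tilted objectives [20], and the martingale argument of Aden-Ali et al. [21].

### 1.3 Contributions

1. We prove that every learner has a worst-case stable replacement with nearly the same risk on every distribution (Theorem 2). This gives counterfactual guarantees against all perturbations of a given size at once (Corollary 1).
2. We prove that the rate is optimal and that unlabeled data are necessary (Theorem 3).
3. For Gibbs posteriors over arbitrary non-convex model families, we give explicit stable learners, one of which needs no additional unlabeled data (Theorem 4).

## 2 Preliminaries

The instance space $\mathcal X\subseteq\mathbb R^d$ is countable, for example $\mathbb Q^d$. None of our bounds depends on $\mathcal X$ or $d$. Let $\mathcal Z=\mathcal X\times\{0,1\}$. A *model* is a function $\mathcal X\to[0,1]$. A distribution $\mathcal D$ on $\mathcal Z$ has marginal $\mu$ and regression function $f(x)=\Pr(Y=1\mid X=x)$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Entropies are in nats.

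### 2.1 Counterfactual Explanations

A counterfactual for an instance rejected by a model $m$ is a point $\bar x$ with $m(\bar x)\ge1/2$. It remains valid for a new model $M$ if $M(\bar x)\ge1/2$.

**Definition 1 (Generally-Occurring Model Change, [5]).** A possibly random change from a Lipschitz model $m$ to $M$ is generally-occurring with parameters $(\delta,\nu,\gamma)$ if $\|m-M\|_\mu$ has mean at most $\delta$ and is $\nu^2$-subgaussian about its mean, and $M$ is $\gamma$-Lipschitz.

For $\tilde\mu\ll\mu$, put $\kappa(\tilde\mu,\mu)=\|d\tilde\mu/d\mu\|_\mu$, as in [5].

### 2.2 Learners and Dataset Perturbation

A *learner on $n$ examples* is any map $A$ from $\mathcal Z^n$ to models. Its excess squared risk is
$$R(A,\mathcal D)=\mathbb E_{S\sim\mathcal D^n}\|A(S)-f\|_\mu^2 .$$
We identify a randomized algorithm, such as SGD, with its average over the seed. Averaging does not increase the risk or a uniform bound on the Lipschitz constant.

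The Hamming distance $d_H(S,S')$ counts the positions at which two datasets differ. Deletion is modeled as replacement by a fixed dummy example. For datasets of size $N$, put
$$\phi(r)=r\ln(eN/r),\qquad\phi(0)=0 .$$
On $[0,N]$ this function is increasing and concave, so $|\phi(i)-\phi(j)|\le\phi(|i-j|)$. Also $\phi(r)\ge r$ and $\binom Nr\le e^{\phi(r)}$.

### 2.3 Exponential Weights

Fix $0<b<1$. For a law $Q$ on models and examples $T=(x_i,y_i)_{i\le s}$, define
$$Q^T(dg)\propto\exp\Big(-b\sum_{i\le s}(g(x_i)-y_i)^2\Big)\,Q(dg).$$
The next bound is of a standard type [18].

**Lemma 1 (Exponential Moment Bound).** Let $a=b(1-b)s$. For every law $\rho$ on models,
$$\mathbb E_{T\sim\mathcal D^s}\ln\int e^{a\|g-f\|_\mu^2}\,Q^T(dg)\le bs\int\|g-f\|_\mu^2\,\rho(dg)+\mathrm{KL}(\rho\|Q).$$

*Proof.* Put $\Delta=g-f$ and
$$\ell_g(x,y)=(g(x)-y)^2-(f(x)-y)^2=\Delta(x)^2+2\Delta(x)(f(x)-y).$$
Let $b'=b-b^2/2$. Hoeffding's lemma, applied conditionally on $X$, and convexity give
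$$\mathbb Ee^{-b\ell_g}\le\mathbb Ee^{-b'\Delta(X)^2}\le1-(1-e^{-b'})\|\Delta\|_\mu^2\le e^{-b(1-b)\|\Delta\|_\mu^2}.$$
With $L_g=\sum_i\ell_g(x_i,y_i)$, the logarithm in the statement equals
$$\ln\int e^{a\|g-f\|_\mu^2-bL_g}\,dQ-\ln\int e^{-bL_g}\,dQ .$$
The first term has expectation at most $0$ by Jensen's inequality. The Gibbs variational inequality gives $-\ln\int e^{-bL_g}dQ\le b\int L_g\,d\rho+\mathrm{KL}(\rho\|Q)$. Finally, $\mathbb EL_g=s\|g-f\|_\mu^2$. $\square$

## 3 Main Results

### 3.1 The Tilted Mean

The ordinary mean of $Q^T$ can be unstable. Suppose $Q$ is uniform on the constant models $0$ and $1$, and the labels are balanced. Changing one label from $0$ to $1$ moves the mean from $1/2$ to $1/(1+e^{-2b})$, however large the sample is. We use a different center.

**Definition 2 (Tilted Mean).** Let $Q$ be a law with bounded support in a separable Hilbert space, and let $a>0$. The tilted mean $c(Q)$ is the minimizer of
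$$\Psi_Q(h)=\frac1a\ln\int e^{a\|g-h\|^2}\,Q(dg).$$

**Lemma 2 (Properties of the Tilted Mean).** The minimizer exists and is unique. Write $c=c(Q)$ and $c'=c(Q')$.

1. $c$ is the mean of the law proportional to $e^{a\|g-c\|^2}Q(dg)$.
2. $\|c-h\|^2\le\Psi_Q(h)$ for every $h$.
3. $\|c-c'\|^2\le\max_{h\in\{c,c'\}}|\Psi_Q(h)-\Psi_{Q'}(h)|$. In particular, $e^{-t}Q\le Q'\le e^tQ$ implies $\|c-c'\|^2\le t/a$.

*Proof.* The function
$$\Psi_Q(h)-\|h\|^2=\frac1a\ln\int e^{a\|g\|^2-2a\langle g,h\rangle}\,Q(dg)$$
is differentiable, and it is convex by Hölder's inequality. Hence $\Psi_Q$ has a unique minimizer $c$, and
$$\Psi_Q(h)\ge\Psi_Q(c)+\|h-c\|^2\quad\text{for all }h.\tag{1}$$
Part 1 is the equation $\nabla\Psi_Q(c)=0$. Part 2 follows from (1) and $\Psi_Q\ge0$. For part 3, add (1) for $Q$ at $h=c'$ to (1) for $Q'$ at $h=c$:
$$2\|c-c'\|^2\le(\Psi_Q-\Psi_{Q'})(c')+(\Psi_{Q'}-\Psi_Q)(c).\qquad\square$$

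When $Q$ is a law on models and the norm is an $L^2$ norm, we use the formula in part 1 to define $c(Q)$ at every point of $\mathcal X$. Thus $c(Q)$ is a mixture of the same models, with extra weight on the outlying ones.

### 3.2 Stability and Validity Guarantees

Xu and Wu's guarantee for dataset perturbation rests on the following estimate.

**Theorem 1 (Convex Gradient Descent, [5]).** Let the loss be convex, $L$-Lipschitz and $\beta$-smooth in the parameters, and let absolute loss differences be at least $\xi$ times the corresponding absolute prediction differences. Train $m$ and $M$ from a common initialization by one pass of gradient descent, with steps $\eta_t\le2/\beta$, on datasets of size $n$ that differ in their last $r$ examples. Then $\|m-M\|_\mu\le(2L^2/\xi)\sum_{t>n-r}\eta_t$.

Our learner also receives a *reference sample* $U\sim\mu^W$ of unlabeled points. It is drawn once, independently of the labeled data, and reused at every retraining. The risk is averaged over $U$.

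**Theorem 2 (Universal Stabilization, Main Theorem).** Let $A$ be any learner on $n\ge1$ examples. Let $s\ge1$, $N=n+s$ and $0<\varepsilon\le1$. There are $W\le44N^{10}$ and deterministic learners $F_U$ on $N$ examples, indexed by $U\in\mathcal X^W$, such that the following hold for every distribution $\mathcal D$.

**(a) Accuracy.** For an absolute constant $C$,
$$R(F,\mathcal D)\le(1+\varepsilon)R(A,\mathcal D)+\frac{C}{\varepsilon N^2}.$$

**(b) Stability.** With probability at least $1-e^{-N}$ over $U$, for all $1\le r\le N$ and all $S,S'\in\mathcal Z^N$ with $d_H(S,S')\le r$,
$$\|F_U(S)-F_U(S')\|_\mu^2\le\delta_r^2:=\frac{800\,r\ln(eN/r)}{\varepsilon^2s}.$$

There is also an *ensemble version*, in which every $F_U(S)$ is a convex combination of outputs of $A$. It satisfies (b), and satisfies (a) with $4+2\varepsilon$ in place of $1+\varepsilon$.

**Corollary 1 (Counterfactual Validity).** Fix $U$ in the event of (b). Let $m=F_U(S)$ and $M=F_U(S')$, where $d_H(S,S')\le r$.

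1. Suppose that $A$ outputs $\gamma$-Lipschitz models and $F$ is the ensemble version. Then the change from $m$ to $M$ is generally-occurring with parameters $(\delta_r,0,\gamma)$. For every $\bar x\in\mathcal X$ and $\tilde\mu\ll\mu$,
$$M(\bar x)\ge\mathbb E_{X\sim\tilde\mu}\big[m(X)-\gamma\|\bar x-X\|_2\big]-\kappa(\tilde\mu,\mu)\,\delta_r .$$
2. For either version, let $\bar X$ be a random counterfactual whose law is at most $K\mu$. For every $\tau>0$,
$$\Pr\big(m(\bar X)\ge\tfrac12+\tau,\ M(\bar X)<\tfrac12\big)\le K\delta_r^2/\tau^2 .$$

*Proof.* Convex combinations preserve the Lipschitz bound, so $M(\bar x)\ge M(X)-\gamma\|\bar x-X\|_2$. As in [5], Cauchy–Schwarz gives $\mathbb E_{\tilde\mu}|m-M|\le\kappa(\tilde\mu,\mu)\delta_r$. This proves part 1. Part 2 is Markov's inequality for $(m-M)^2$. $\square$

The hypothesis of part 2 holds, for example, whenever $\bar X$ is selected by any rule from $K$ fresh samples of $\mu$.

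To state the converse, define for a learner $F$ on $N$ examples
$$\omega_{\mathcal D}(r)=\mathbb E_{S\sim\mathcal D^N}\sup_{d_H(S,S')\le r}\|F(S)-F(S')\|_\mu^2,$$
and consider the accuracy requirement
$$R(F,\mathcal D)\le K\big(R(A,\mathcal D)+N^{-2}\big).\tag{2}$$

**Theorem 3 (Optimality).** For every $K\ge1$ there are an integer $k_0$ and a constant $c_0>0$ such that the following hold whenever $16k_0\le n\le N\le2n$.

**(a)** For every $1\le r\le N$ there are a finite $\mathcal X$, a marginal $\mu$ and a learner $A$ on $n$ examples with this property. Every $F$ satisfying (2) for all $\mathcal D$ with marginal $\mu$ has
$$\|F(S)-F(S')\|_\mu^2\ge c_0\,\frac rN\ln\frac{eN}r$$
for some $S,S'$ with $d_H(S,S')\le r$.

**(b)** There are a finite $\mathcal X$ and a learner $A$ on $n$ examples with this property. Every $F$ without a reference sample that satisfies (2) for all $\mathcal D$ has $\omega_{\mathcal D}(64k_0)\ge1/64$ for some $\mathcal D$.

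In (a), $F$ may be tailored to $\mu$. By averaging over the seed and over $U$, the bound also applies to the expected squared change of randomized learners with any amount of unlabeled data.

**Theorems Comparison.**

i. With steps of order $n^{-1/2}$, Theorem 1 gives a change of order $r/\sqrt n$, which is vacuous for $r\gg\sqrt n$. For fixed $\varepsilon$ and $s=\lceil\varepsilon n\rceil$, Theorem 2 remains informative until $r$ is a constant fraction of $n$, with no assumption on how $A$ is trained. Theorem 3(a) matches it in this regime.

ii. Averaging $A$ over disjoint blocks of data needs $nr/\delta$ labels to guarantee change $\delta$. Theorem 2 needs $n+O_\varepsilon(\delta^{-2}r\ln(eN/r))$ labels, so the overhead becomes additive.

iii. Bagging with half-samples gives squared change $O(1/n)$ on average over a deleted example [7]. Theorem 2 gives $O_\varepsilon((\ln n)/n)$ for the worst replacement of the worst example.

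*Remark 1.* Theorem 2 replaces $A$. It does not say that unmodified SGD is stable. Nor should one expect it to preserve computational efficiency. If $A$ learns parities by Gaussian elimination, then $F$ learns them from linearly many labels, a small constant fraction of which are flipped. This is believed to be impossible in polynomial time [22].

### 3.3 Proof of Theorem 2

We first compete with $A$ on average over a prior, using a random model whose law changes little with the data. The tilted mean turns this law into a stable model. A minimax argument then removes the prior.

The difficulty in the first step is that a single feature vector can carry unlimited information about $f$, so the exact Bayesian posterior can be arbitrarily sensitive. The reference sample removes this effect.

**Lemma 3 (Insensitive Posterior).** Let $\Pi$ be a finitely supported prior on distributions, and let $k\ge1$ be an integer. One can assign to each $V\in\mathcal X^{6N^7}$ a set $\mathcal G(V)$ of at most $2^{2N^4}$ models, and to each pair $(V,T)$ with $T\in\mathcal Z^n$ a finitely supported law $Q_{V,T}$ on $\operatorname{conv}\mathcal G(V)$, so that:

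1. $Q_{V,T}\le e^{6k\phi(r)}Q_{V,T'}$ for all $V$, whenever $d_H(T,T')\le r\le N$.
2. If $\mathcal D\sim\Pi$, and $V$ and $T$ are then sampled independently from $\mu$ and $\mathcal D$, then
$$\mathbb E\int\|g-f\|_\mu^2\,Q_{V,T}(dg)\le(1+1/k)^2\,\mathbb E_\Pi R(A,\mathcal D)+128k/N^2 .$$

*Proof.* **Step 1: an approximate latent-variable description.** Draw $\mathcal D\sim\Pi$ and then i.i.d. examples from $\mathcal D$. These examples are exchangeable. For integers $j,t\ge0$, let $V$ consist of the features of $j+t$ examples, and let $Z\in\{0,1\}^j$ be the labels of the first $j$. The learner will not observe $Z$. For a further example $(X_0,Y_0)$, put
$$G(j,t)=H(Z\mid V),\qquad h(j,t)=H(Y_0\mid X_0,V,Z).$$
Then $0\le G\le j\ln2$ and $0\le h\le\ln2$. By exchangeability, and because conditioning reduces entropy, $G$ is nonincreasing in $t$ and $h$ is nonincreasing in $j$.

Let $J=2N^3$. Average the quantity
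$$E(j,t)=[G(j,t)-G(j,t+N)]+N[h(j,t)-h(j+N,t)]$$
over $j\in\{0,N,\dots,(J-1)N\}$ and $t\in\{0,N,\dots,(J^2-1)N\}$. The first bracket telescopes in $t$ and the second in $j$, so the average is at most $2N\ln2/J\le N^{-2}$. Fix a pair with $E(j,t)\le N^{-2}$. It has $j\le2N^4$ and $j+t\le6N^7$. Any further reference points are ignored.

Define
$$\pi_V(z)=\Pr(Z=z\mid V),\qquad f_z(x)=\Pr(Y_0=1\mid V,Z=z,X_0=x),$$
making arbitrary fixed choices when the conditioning event is null. Let $\mathcal G(V)=\{f_z:z\in\{0,1\}^j\}$.

Take further examples $T=(X_i,Y_i)_{1\le i\le n}$, and write $X=(X_0,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. Let $P$ be the law of $(V,Z,X,Y)$. Define a second law $P^\circ$ as follows:

- $(V,X)$ has the same law as under $P$;
- given $(V,X)$, the variable $Z$ has law $\pi_V$;
- given $(V,Z,X)$, the $Y_i$ are independent Bernoulli variables with means $f_Z(X_i)$.

Then
$$\mathrm{KL}(P\|P^\circ)=I(Z;X\mid V)+n\,h(j,t)-\sum_{i=1}^nH(Y_i\mid V,Z,X,Y_1,\dots,Y_{i-1}).$$
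The mutual information equals $G(j,t)-G(j,t+n+1)$. Each entropy in the sum is at least $h(j+n,t)$, as one sees by revealing the labels of the other $n$ examples, including $Y_0$. Since $n+1\le N$,
$$\mathrm{KL}(P\|P^\circ)\le E(j,t)\le N^{-2}.\tag{3}$$
Let $\hat f=\mathbb E[f(X_0)\mid V,Z,X,Y]=\Pr(Y_0=1\mid V,Z,X,Y)$. Pinsker's inequality gives
$$\mathbb E(\hat f-f_Z(X_0))^2\le\tfrac12\,[h(j,t)-h(j+n,t)]\le N^{-2}.\tag{4}$$

**Step 2: smoothing the likelihood.** Obtain $P^*$ from $P^\circ$ by flipping the labels $Y_i$ in an independent random set $B\subseteq\{1,\dots,n\}$, chosen with probability proportional to $e^{-3\phi(|B|)}$. The normalizing constant is at least $1$, so
$$\Pr(B\ne\emptyset)\le\sum_{i=1}^ne^{-2\phi(i)}\le N^{-2}\sum_{i\ge1}i^2e^{-2i}\le\frac1{4N^2}.$$
The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ is at most the KL divergence, and at most twice the total variation distance. With (3), the triangle inequality gives
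$$\|\sqrt P-\sqrt{P^*}\|_{\ell^2}\le2/N.\tag{5}$$

Under $P^*$, the conditional law of $Z$ given $(V,X,Y)$ is $\pi_{V,T}(z)\propto\pi_V(z)L_z(T)$. Here, for $T=(x_i,y_i)_{i\le n}$,
$$L_z(T)=\mathbb E\,e^{-3\phi(d_H(y,\tilde Y))}>0,$$
with independent $\tilde Y_i\sim\mathrm{Bernoulli}(f_z(x_i))$. Define $Q_{V,T}$ as the law of $k^{-1}\sum_{l\le k}f_{z_l}$, where $z_1,\dots,z_k$ are i.i.d. from $\pi_{V,T}$.

If $d_H(T,T')\le r$, couple $\tilde Y$ and $\tilde Y'$ to agree wherever $T$ and $T'$ agree. Then $|d_H(y,\tilde Y)-d_H(y',\tilde Y')|\le r$, and hence $|\ln L_z(T)-\ln L_z(T')|\le3\phi(r)$. Normalizing doubles this bound, and taking $k$ samples multiplies it by $k$. This proves part 1.

**Step 3: comparison with $A$.** Put
$$\zeta_1=\int(g(X_0)-f_Z(X_0))^2\,Q_{V,T}(dg),\qquad\zeta_2=(A(T)(X_0)-f_Z(X_0))^2 .$$
Under $P^*$, condition on $(V,X,Y)$ and let $v$ be the conditional variance of $f_Z(X_0)$. The conditional mean of $\zeta_1$ is $(1+1/k)v$, and that of $\zeta_2$ is at least $v$. Therefore $\mathbb E^*\zeta_1\le(1+1/k)\mathbb E^*\zeta_2$.

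Return to the true law, draw $g\sim Q_{V,T}$, and set
$$e_1^2=\mathbb E(g(X_0)-\hat f)^2,\qquad e_2^2=\mathbb E(A(T)(X_0)-\hat f)^2 .$$
Since $0\le\zeta_i\le1$, inequality (5) gives $|\sqrt{\mathbb E\zeta_i}-\sqrt{\mathbb E^*\zeta_i}|\le2/N$. Together with (4), this gives $|e_i-\sqrt{\mathbb E^*\zeta_i}|\le3/N$. Hence $e_1\le\sqrt{1+1/k}\,e_2+8/N$, and
$$e_1^2\le(1+1/k)^2e_2^2+64(1+k)/N^2 .$$
Let $\sigma^2=\mathbb E(\hat f-f(X_0))^2$. By orthogonality of conditional expectation, $\mathbb E\|g-f\|_\mu^2=e_1^2+\sigma^2$ and $\mathbb E_\Pi R(A,\mathcal D)=e_2^2+\sigma^2$. Part 2 follows. $\square$

*Proof of Theorem 2.* Set
$$k=\lceil5/\varepsilon\rceil\le6/\varepsilon,\qquad b=\varepsilon/4,\qquad a=b(1-b)s\ge3\varepsilon s/16,\qquad\lambda=\frac{400}{\varepsilon^2s}.$$
For a learner $F$ on $N$ examples, define
$$\Lambda_\mu(F)=\sup_{S\ne S'}\frac{\|F(S)-F(S')\|_\mu^2}{\phi(d_H(S,S'))}\in[0,1].$$

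**Step 1: a learner for a fixed prior $\Pi$.** Use a reference block $U=(V,V',V'')$ whose parts have sizes $6N^7$, $n$ and $40N^8$. Its total size is $W_0\le44N^8$. Let $\hat\mu$ be the empirical law of $V''$. Let $\mathcal A(V')$ be the set of outputs of $A$ on the $2^n$ labelings of $V'$.

Split $S$ into its first $n$ examples $T$ and its last $s$ examples $T_2$, and put $\hat Q_S=(Q_{V,T})^{T_2}$. Define $F^0_U(S)$ as the tilted mean of $\hat Q_S$ in $L^2(\hat\mu)$, with parameter $a$. It belongs to $\operatorname{conv}\mathcal G(V)$. For the ensemble version, let $F^1_U(S)$ be a nearest point to $F^0_U(S)$ in $\operatorname{conv}\mathcal A(V')$ for the norm $\|\cdot\|_{\hat\mu}$, chosen by a fixed rule.

Consider any $\mathcal D$, not necessarily in the support of $\Pi$. The set $\mathcal G_+=\mathcal G(V)\cup\mathcal A(V')\cup\{f\}$ has at most $2^{3N^4}$ elements and is independent of $V''$. By bilinearity,
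$$\Gamma:=\sup_{g,h\in\operatorname{conv}\mathcal G_+}\big|\|g-h\|_\mu^2-\|g-h\|_{\hat\mu}^2\big|\le4\max_{g,h\in\mathcal G_+}|\langle g,h\rangle_\mu-\langle g,h\rangle_{\hat\mu}| .$$
Hoeffding's maximal inequality gives
$$\mathbb E\Gamma\le4\sqrt{\frac{\ln(2\cdot2^{6N^4})}{80N^8}}\le N^{-2}.$$

*Stability.* If $d_H(S,S')=r$, then Lemma 3 and normalization give
$$\big|\ln(d\hat Q_S/d\hat Q_{S'})\big|\le2(6k\phi(r)+br)\le(12k+1)\phi(r).$$
By Lemma 2, the squared $L^2(\hat\mu)$ distance between the two tilted means is at most $(12k+1)\phi(r)/a\le390\phi(r)/(\varepsilon^2s)$. Projection onto a convex set does not increase this distance, and passing to $L^2(\mu)$ adds at most $\Gamma$ to its square. Thus both $F=F^0$ and $F=F^1$ satisfy
$$\mathbb E_{U\sim\mu^{W_0}}\Lambda_\mu(F_U)\le\lambda\quad\text{for every }\mu.\tag{6}$$

*Accuracy.* Part 2 of Lemma 2 gives
$$\|F_U^0(S)-f\|_{\hat\mu}^2\le\frac1a\ln\int e^{a\|g-f\|_\mu^2}\,\hat Q_S(dg)+\Gamma .$$
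Now draw $\mathcal D\sim\Pi$. Apply Lemma 1 conditionally on $(\mathcal D,V,T)$ with $\rho=Q=Q_{V,T}$, and then apply Lemma 3. Since $(1+1/k)^2\le(1+\varepsilon)(1-b)$,
$$\mathbb E\|F_U^0(S)-f\|_{\hat\mu}^2\le(1+\varepsilon)\mathbb E_\Pi R(A,\mathcal D)+\frac{1025}{\varepsilon N^2}.\tag{7}$$
Passing to $L^2(\mu)$ adds at most $N^{-2}$. So $F^0$ satisfies (a) on average over $\Pi$.

For $F^1$, nonexpansiveness of the projection gives
$$\|F^1_U(S)-f\|_{\hat\mu}\le\|F^0_U(S)-f\|_{\hat\mu}+\min_{g\in\mathcal A(V')}\|g-f\|_{\hat\mu}.$$
The last term has mean square at most $R(A,\mathcal D)$, because $\mathcal A(V')$ contains the output of $A$ on the true, unobserved labels of $V'$. By (7), $F^1$ satisfies (a) with factor $4+2\varepsilon$ on average over $\Pi$. The constant $C=2100$ suffices in both cases.

**Step 2: removing the prior.** Let $\mathfrak S$ be the set of all maps $F:\mathcal X^{W_0}\times\mathcal Z^N\times\mathcal X\to[0,1]$ satisfying (6). The domain is countable, so the space of all such maps is compact and metrizable under pointwise convergence. The functional $\Lambda_\mu$ is a supremum of continuous convex functionals. Hence $\mathfrak S$ is convex, and it is closed by Fatou's lemma. For each $\mathcal D$, the risk $R(F,\mathcal D)$ is convex in $F$, and continuous by dominated convergence.

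Fan's minimax theorem [23] says that $\min_F\sup_\Pi\Phi=\sup_\Pi\min_F\Phi$ if $F$ ranges over a compact convex set, $\Pi$ ranges over a convex set, and $\Phi$ is continuous and convex in $F$ and affine in $\Pi$. Apply it to $\mathfrak S$, the finitely supported priors, and
$$\Phi(F,\Pi)=\mathbb E_\Pi\big[R(F,\mathcal D)-(1+\varepsilon)R(A,\mathcal D)\big].$$
By Step 1, the value is at most $C/(\varepsilon N^2)$. Therefore a single $F^*\in\mathfrak S$ satisfies (a) for every $\mathcal D$. For the ensemble version, use the factor $4+2\varepsilon$ and add the closed convex constraints $F_U(S)\in\operatorname{conv}\mathcal A(V')$.

**Step 3: high probability.** Take $N^2$ independent reference blocks $U_i$, and let $F_U$ be the average of the learners $F^*_{U_i}$. Convexity preserves (a) and the ensemble property. It also shows that $\Lambda_\mu(F_U)$ is at most the average of $N^2$ independent $[0,1]$-valued variables with mean at most $\lambda$. The Chernoff bound gives
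$$\Pr(\Lambda_\mu(F_U)>2\lambda)\le e^{-N^2\lambda/3}\le e^{-N},$$
which is (b). $\square$

*Remark 2.* The reference sample may also be edited. By Step 3, replacing $r'$ of its points changes every prediction by at most $r'/N^2$.

### 3.4 Proof of Theorem 3

*Proof.* Both parts use a family $\mathcal D_w$, indexed by $w\in\{0,1\}^D$, in which a few examples reveal all of $w$. The instance space contains $[D]=\{1,\dots,D\}$. Each $i\in[D]$ has mass $p/D\le1/(2N)$ and label $w_i$. We will edit $S\sim\mathcal D_w^N$ into $S'$ so that:

- $d_H(S,S')\le64k$, except with probability at most $e^{-k}$;
- if $w$ is uniform, the bits $w_i$ whose indices are absent from $S$ remain uniform given $S'$.

Let $\|\cdot\|_0$ be the $L^2(\mu)$ seminorm restricted to $[D]$. The squared distance between two models in this seminorm is at most $p$. Each index is absent with probability at least $1/2$, and an unknown uniform bit forces mean squared error at least $1/4$. For uniform $w$, it follows that
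$$\frac p8\le\mathbb E\|F(S')-f_w\|_0^2\le2\max_wR(F,\mathcal D_w)+2\max_w\omega_{\mathcal D_w}(64k)+2pe^{-k}.\tag{8}$$

**(a)** Let $k_0\le k\le n/16$, and let $q\ge2$ be the power of two in $(n/(16k),\,n/(8k)]$. Put $D=k\log_2q$ and $p=D/(2N)\le1/16$. Identify $\{0,1\}^D$ with $\mathbb F_q^k$. Take
$$\mathcal X=[D]\sqcup(\mathbb F_q^k\times\mathbb F_q),$$
with mass $1-p$ spread uniformly on the second part. The marginal $\mu$ does not depend on $w$. The label of $(u,v)$ is $1$ exactly when $\langle u,w\rangle=v$. Call these positive examples *hints*. The learner $A$ outputs $f_{\hat w}$ for some $\hat w$ consistent with the hints it sees, or an arbitrary model if none exists.

The number of hints among $n$ examples is binomial with mean at least $4k$. It is therefore at least $2k$, except with probability at most $e^{-k/2}$. The vectors $u$ in the hints are uniform, so $2k$ hints determine $w$ except with probability at most $q^kq^{-2k}\le e^{-k/2}$. Since $\|f_w-f_{w'}\|_\mu^2\le p+2/q\le129p$,
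$$R(A,\mathcal D_w)\le258\,p\,e^{-k/2}.$$

Obtain $S'$ by changing the label of every hint to $0$. The number of changes is binomial with mean at most $N/q\le32k$, so the Chernoff bound gives the first required property. The second holds because the features are independent of $w$ and all labels outside $[D]$ are now zero.

Insert (2) into (8), and note that $N^{-2}\le p/k$. For $k_0$ large enough in terms of $K$, some $w$ satisfies
$$\omega_{\mathcal D_w}(64k)\ge\frac p{32}\ge\frac{\phi(k)}{384N}.$$
The last step uses $\ln(eN/k)\le\ln(32eq)\le6\log_2q$.

Given $r$, choose $k=\min\{\max(r,k_0),\lfloor n/16\rfloor\}$. Then $r/64\le k\le k_0r$, so $\phi(k)\ge\phi(r)/64$. Two datasets at distance at most $64k$ are joined by at most $64k_0$ steps of size at most $r$. The triangle inequality now proves (a).

**(b)** Take $k=k_0$, $D=2N$, $p=1-k/n\ge1/2$ and $\mathcal X=[D]\sqcup\{0,1\}^D$. Under $\mathcal D_w$, the remaining mass $k/n$ is on the example $(w,0)$. Let $A$ output $f_w$ whenever it sees this example, so that $R(A,\mathcal D_w)\le e^{-k}$.

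Obtain $S'$ by replacing each occurrence of $(w,0)$ with $(\mathbf 0,0)$. The number of occurrences is binomial with mean at most $2k$, so both required properties hold. For $k_0$ large enough, (2) and (8) give $\max_w\omega_{\mathcal D_w}(64k_0)\ge1/64$. $\square$

## 4 Case Study: Non-Convex Gibbs Training

### 4.1 Problem Setting and Assumptions

The minimax step makes Theorem 2 non-constructive. We now treat a setting where the stable learner can be written down.

Let $(g_\theta)$ be a measurable family of models, such as a neural network of any depth, with a prior $\pi$. We assume no convexity or smoothness. For $0<\varepsilon\le1$, put $b=\varepsilon/4$ and $a=b(1-b)n$. Given $T\in\mathcal Z^n$, consider the Gibbs posterior $\pi^T$ of Section 2.3. For smooth models and priors, this is the law that Langevin dynamics is designed to sample. Its usual accuracy benchmark is
$$\mathcal R_n=\inf_\rho\Big\{\int\|g_\theta-f\|_\mu^2\,\rho(d\theta)+\frac{\mathrm{KL}(\rho\|\pi)}{bn}\Big\}.$$

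If $\mu$ is known, let $F_\mu(T)$ be the tilted mean of $\pi^T$ in $L^2(\mu)$ with parameter $a$.

If $\mu$ is unknown, take a dataset $S$ of $3n$ examples. Let $T$ be the first $n$, and let $u_1,\dots,u_{2n}$ be the features of the rest. For $n<t\le2n$ and $v\in\mathcal X^t$, let $c(T,v)\in[0,1]^t$ be the tilted mean of the vector $(g_\theta(v_j))_{j\le t}$ under $\pi^T$. Here we use the Euclidean norm and the parameter $\alpha_t=\ln(1+a/t)$. Define
$$F(S)(x)=\frac1n\sum_{t=n+1}^{2n}c\big(T,(u_1,\dots,u_{t-1},x)\big)_t .$$

### 4.2 Theoretical Result

**Theorem 4 (Explicit Stabilization).** Both $F_\mu$ and $F$ have excess risk at most $(1+\varepsilon)\mathcal R_n$. Moreover:

**(a)** $F_\mu(T)$ is a mixture of the models $g_\theta$, and for all $T,T'$,
$$\|F_\mu(T)-F_\mu(T')\|_\mu^2\le3\,d_H(T,T')/n .$$

**(b)** Let $S\sim\mathcal D^{3n}$ and fix $r$ positions. Form $S'$ by replacing the examples at these positions with arbitrary functions of $T$ and of the replaced examples. Then $m=F(S)$ and $M=F(S')$ satisfy
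$$\mathbb E\exp\big(n\|m-M\|_\mu^2/4\big)\le e^{13r}.$$

*Proof.* For $F_\mu$, Lemmas 1 and 2 give risk at most $\mathcal R_n/(1-b)\le(1+\varepsilon)\mathcal R_n$. Replacing $r$ examples changes the log-density of $\pi^T$ by at most $2br$. Since $2br/a\le3r/n$, Lemma 2 proves (a).

For $F$, the inequality $\ln(1+x)\ge x-x^2/2$ gives
$$t\alpha_t\ge a(1-b/2)\ge bn(1-3\varepsilon/8),\qquad\text{hence }\alpha_t\ge5b/16.\tag{9}$$
For $v\sim\mu^t$ and any model $g$, convexity gives
$$\mathbb E_v\,e^{\alpha_t\|g(v)-f(v)\|_2^2}\le e^{t(e^{\alpha_t}-1)\|g-f\|_\mu^2}=e^{a\|g-f\|_\mu^2}.$$
The vector $c(T,v)$ is equivariant under permutations of $v$. By Lemma 2, Jensen's inequality and Lemma 1, the risk of the $t$-th summand of $F$ is therefore
$$\frac1t\,\mathbb E\|c(T,v)-f(v)\|_2^2\le\frac1{t\alpha_t}\,\mathbb E\ln\int e^{a\|g_\theta-f\|_\mu^2}\,\pi^T(d\theta)\le\frac{bn}{t\alpha_t}\,\mathcal R_n .$$
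By (9) this is at most $(1+\varepsilon)\mathcal R_n$. Convexity gives the same bound for $F$.

We turn to (b). On $[0,1]^t$, replacing one example of $T$ changes the objective $\Psi$ by at most $2b/\alpha_t\le7$. Replacing one entry of $v$ changes it by at most $1$. Lemma 2 gives
$$\|c(T,u_{\le t})-c(T',u'_{\le t})\|_2^2\le7r.\tag{10}$$
We convert this into an out-of-sample bound by the method of [21]. Assume $r\le n/2$, since otherwise the claim is trivial.

Condition on $T$ and on the examples at the perturbed positions. Let $I\subseteq[2n]$ index the unperturbed $u_j$, which are still i.i.d. from $\mu$. For $t>n$, put
$$\Delta_t(x)=c(T,(u_{<t},x))_t-c(T',(u'_{<t},x))_t,\qquad p_t=\|\Delta_t\|_\mu^2,\qquad\zeta_t=\Delta_t(u_t)^2 .$$
All sums below run over $t\in I$ with $t>n$. Convexity gives $n\|m-M\|_\mu^2\le r+\sum p_t$.

For these $t$, we have $\mathbb E[e^{-\zeta_t}\mid u_{<t}]\le e^{-(1-1/e)p_t}\le e^{-p_t/2}$. Hence
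$$\mathbb E\exp\Big(\sum(p_t/2-\zeta_t)\Big)\le1.\tag{11}$$

Next, let $\mathcal F_t$ be generated by the multiset $\{u_j:j\in I,\ j\le t\}$ and the sequence $(u_j)_{j>t}$. By equivariance, $\zeta_{t'}$ is $\mathcal F_t$-measurable for $t'>t$. Exchangeability and (10) give
$$\mathbb E[\zeta_t\mid\mathcal F_t]\le\frac{7r}{t-r}\le\frac{14r}n,$$
so $\mathbb E[e^{\zeta_t}\mid\mathcal F_t]\le e^{14(e-1)r/n}$. Conditioning successively, starting with the smallest $t$, we obtain
$$\mathbb E\exp\Big(\sum\zeta_t\Big)\le e^{14(e-1)r}\le e^{25r}.\tag{12}$$
Cauchy–Schwarz applied to (11) and (12) gives $\mathbb E\exp(\sum p_t/4)\le e^{12.5r}$. Multiplying by $e^{r/4}$ proves (b). $\square$

With $\delta=\sqrt{52r/n}$ and $\nu=\sqrt{2/n}$, Markov's inequality turns (b) into
$$\Pr\big(\|m-M\|_\mu>\delta+\ell\nu\big)\le e^{-\ell^2/2}\qquad(\ell>0).$$
This is the tail bound that Xu and Wu derive from their expectation and subgaussian conditions. A union bound over positions also covers $r$ deletions, or $r$ label flips, chosen after seeing the data. It adds $(4r/n)\ln(3en/r)$ to $\delta^2$.

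If the $g_\theta$ are $\gamma$-Lipschitz, both parts of Corollary 1 hold for $F_\mu$ with $\delta_r^2=3r/n$. We do not claim that $F(S)$ is Lipschitz, but part 2 applies to it with $\delta_r=\delta+\ell\nu$, outside an event of probability at most $e^{-\ell^2/2}$.

## 5 Conclusion

Given unlabeled data and a constant fraction of additional labels, any learner can be replaced by one of nearly equal accuracy whose output moves by $O\big(\sqrt{(r/N)\ln(eN/r)}\big)$ under every edit of $r$ out of $N$ examples. No smaller rate holds for all learners. For Lipschitz models, at a constant-factor cost in excess risk, every dataset perturbation thereby becomes a generally-occurring model change with this value of $\delta$.

**Future Work.** We have not optimized the size $O(N^{10})$ of the reference sample, and its correct order is open. It is also open whether the ensemble version can attain the factor $1+\varepsilon$, and whether Theorem 4(b) extends to arbitrary replacements chosen after seeing all the data. Finally, Remark 1 leaves room for efficient stabilization of particular training algorithms.
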